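# Lower bounds on the fluctuations of occupation times in finite buffer fluid and M/G/1 queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little the time that a finite buffer queue spends below a target level can fluctuate, once its long-run fraction $p$ is prescribed. Work arrives either in a Poisson stream of rate $\lambda$, or from a fluid source with exponential($\lambda$) OFF-times, phase-type ON-times and phase-dependent fill rates. For stationary M/G/1 queues, and for stationary fluid queues with a monotone source, we give a lower bound in convex order that holds for every horizon and is attained by an M/G/1 queue. For general sources this bound fails. If the drain rate, buffer and target may be chosen freely, the infimum of the asymptotic variance over sources with $n$ phases is $(2p(1-p)^2+o(1))/(\lambda\sqrt n)$. If they are fixed and $n$ is free, the infimum is positive, and we determine it up to a factor that depends only on $p$.

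## 1 Introduction

Service levels are usually specified as long-run fractions, but they are measured over finite periods. For a workload process $\{Q(t)\}$ with buffer $K$ and target level $\tau\in(0,K)$, the measured quantity is the *occupation time*
$$\alpha(t):=\int_0^t 1_{\{Q(s)\le\tau\}}\,{\rm d}s .$$
Call center studies show that realized service levels can be far from their long-run value, even over several hours [13]. Motivated by this, Starreveld, Bekker and Mandjes [16] computed the double transform of $\alpha(t)$ for the finite buffer fluid queue with exponential OFF-times and phase-type ON-times. They obtained the finite buffer M/G/1 queue with phase-type jumps as a limit. Their formulas are exact, but they involve roots and linear systems, and they do not reveal how much fluctuation is unavoidable. That is the question we study.

Most related work evaluates a given model. The paper [15] contains transforms and limit theorems for occupation times of alternating renewal processes, and [10] treats the transient behavior of finite buffer queues with Markov additive input.

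A second line of work gives lower bounds on variability. Aldous and Shepp [1] showed that a distribution with $n$ phases has squared coefficient of variation at least $1/n$, and O'Cinneide [11] strengthened this to the convex order. For occupation times of finite Markov chains, Ray and Barato [12] compute the asymptotic variance on a cycle, and Macieszczak [9] bounds it below in terms of the holding rates. Our observable depends on a continuous workload, and we put no restriction on the holding rates of the ON-phases.

A third line compares dependence structures. Sums of associated variables dominate sums of independent copies in convex order [3], and supermodular comparisons for monotone Markov processes appear in [4, 5]. Our first result is in the spirit of [3], with a regenerative phenomenon [6] in place of the independent sequence.

In this paper we fix the rate $\lambda$ and the long-run service level $p$, and write $v=\lim_{t\to\infty}\operatorname{Var}\alpha(t)/t$. We prove three results.

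- For stationary M/G/1 queues, and stationary fluid queues with a monotone source, $\alpha(t)$ dominates in convex order the occupation time of a queue in which each arrival fills the buffer (Theorem 3.1). Hence $v\ge 2p(1-p+p\ln p)/\lambda$, and this is sharp.
- Over all fluid queues with $n$ phases, with the drain rate, $\tau$ and $K$ free, the infimum of $v$ is asymptotic to $2p(1-p)^2/(\lambda\sqrt n)$ (Theorem 3.2). Additional phases therefore help at rate $n^{-1/2}$, slower than the Aldous–Shepp rate $n^{-1}$.
- For a given drain rate, $\tau$ and $K$, no number of phases brings $v$ below an explicit positive floor. The floor is exact up to a factor depending on $p$ (Theorem 3.3).

Section 2 contains the tools and the model. Section 3 states and proves the results, and Section 4 gives a numerical illustration.

## 2 Model description and preliminaries

### 2.1 Preliminaries

**Convex order.** We write $Y\le_{\rm cx}Y'$ if $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$ for all convex $\psi:\mathbb R\to\mathbb R$. In that case the quantile functions satisfy
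$$\int_0^1F_Y^{-1}\varphi\le\int_0^1F_{Y'}^{-1}\varphi\qquad\text{for all bounded nondecreasing }\varphi. \tag{2.1}$$
By [11], a phase-type variable with $n$ phases dominates in convex order the Erlang($n$) variable with the same mean.

**Harris' inequality.** Two bounded nonincreasing functions of independent real random variables have nonnegative covariance. The same holds for two bounded functionals of a Poisson process that do not increase when points are added [8, Thm. 20.4].

**Duality.** Let $Y$ be a compound Poisson process with positive jumps and negative drift, started at $0$. Reflect it at $0$ and $z$, and let $y\in[0,z]$. The stationary probability of $[0,y]$ equals the probability that $Y$ itself reaches $y-z$ before it exceeds $y$ [2, Sect. XIV.3].

### 2.2 The queues and their cycles

The *fluid queue* is that of [16]. Its source is an irreducible Markov chain $\mathcal J$ on $\{1,\dots,n+1\}$ with generator
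$$\begin{bmatrix}-\lambda&\lambda\boldsymbol\alpha_0^{\rm T}\\ \mathbf t&\mathbf T\end{bmatrix}.$$
In state $1$ (OFF) the workload decreases at rate $c>0$. In state $i\ge2$ (ON) it increases at rate $r_i>0$. It is reflected at $0$ and $K$.

We call the source *monotone* if $r_2\le\dots\le r_{n+1}$ and $\mathbb P(\mathcal J(t)\ge k\mid\mathcal J(0)=i)$ is nondecreasing in $i$ for all $k$ and $t$. Exponential ON-times give a monotone source. So do Coxian ON-times with nonincreasing exit rates and nondecreasing fill rates, such as the Coxian example in [16].

In the *finite buffer M/G/1 queue*, jobs with i.i.d. positive sizes arrive at rate $\lambda$, work drains at rate $c$, and any excess over $K$ is lost.

Put $h=K-\tau$ and $I(t)=1_{\{Q(t)\le\tau\}}$. In both models the downcrossings of $\tau$ are regeneration epochs. A cycle consists of a time $D$ below $\tau$ followed by a time $U$ above it. Define
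$$\nu=\frac1{\mathbb E(D+U)},\qquad p=\nu\,\mathbb ED,\qquad q=1-p,\qquad Z=qD-pU .$$
Then $\mathbb EZ=0$, and the asymptotic variance is
$$v=\nu\,\mathbb EZ^2 ;$$
see [14] and [15, Thm. 3.2].

In the fluid queue a downcrossing must occur if an ON-period brings more than $\tau$ units of work and the next OFF-period is longer than $K/c$. Hence $D+U$ is bounded by a geometric sum of ON- and OFF-times and has all moments. This bound is uniform over any family in which the probability of that event stays away from zero and the moments of the ON-times stay bounded. The M/G/1 cycles have all moments by the same argument, applied to several arrivals in quick succession.

Our examples are limits of fluid queues. The following lemma lets us keep their service level exactly equal to $p$.

**Lemma 2.1.** *For $j\in\mathbb N\cup\{\infty\}$ and $x$ near $x_0$, let $C_j(x)$ be cycles $(D,U)$ with uniformly bounded fourth moments, service levels $p_j(x)$ and variances $v_j(x)$. Suppose that, in distribution, each $C_j(\cdot)$ is continuous and $C_j(x_j)\to C_\infty(x)$ whenever $x_j\to x$. If $p_\infty$ is strictly increasing, then there are $x_j\to x_0$ such that $p_j(x_j)=p_\infty(x_0)$ for large $j$, and $v_j(x_j)\to v_\infty(x_0)$.*

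*Proof.* By uniform integrability, the continuity and convergence carry over to first and second moments. For small $\eta>0$ and large $j$ we thus have $p_j(x_0-\eta)<p_\infty(x_0)<p_j(x_0+\eta)$. Apply the intermediate value theorem and let $\eta\downarrow0$. ∎

Almost surely no ON- or OFF-period ends exactly at level $\tau$. So $(D,U)$ is almost surely continuous under perturbations of $\tau$, of the rates, and of the finitely many phase durations in the cycle. This gives the continuity required by the lemma in our applications.

## 3 Results

### 3.1 The finite buffer queue and monotone sources

Let $\Delta=\lambda^{-1}\ln(1/p)$. For a Poisson process of rate $\lambda$ on $\mathbb R$, let $I^*(t)$ indicate that $(t-\Delta,t]$ contains no point, and put $\alpha^*(t)=\int_0^tI^*(s)\,{\rm d}s$. Then
$$\mathbb EI^*(t)=p,\qquad \mathbb E\,I^*(s)I^*(t)=p\,\pi(|t-s|),\qquad\text{where }\pi(x):=\max\{p,e^{-\lambda x}\}. \tag{3.1}$$

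**Theorem 3.1.** *Consider a stationary finite buffer M/G/1 queue, or a stationary fluid queue with a monotone source, with rate $\lambda$ and service level $p$. Then*
$$\alpha^*(t)\le_{\rm cx}\alpha(t)\qquad\text{for every }t\ge0 .$$
*Equality in distribution holds for the M/G/1 queue with $h=c\Delta$ whose jobs have size at least $K$.*

The same queue is thus optimal for all horizons and all convex penalties, such as the expected shortfall below a contracted service level.

*Proof.* If each job fills the buffer, then $Q(t)\le\tau$ exactly when the last arrival was at least $h/c$ time units ago. This gives the statement on equality.

For the inequality we use only the following two properties, for $0\le r\le s$ and continuous $k$:
$$\mathbb E\big[k(\alpha(r))\,(I(s)-p)\big]\ge0\quad\text{if $k$ is nondecreasing}, \tag{3.2}$$
$$\mathbb E\big[k(\alpha(r))\,I(r)\,(I(s)-e^{-\lambda(s-r)})\big]\ge0\quad\text{if }k\ge0. \tag{3.3}$$

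∘ We first show that these properties suffice. By approximation we may take $\psi$ convex and twice continuously differentiable. Let $I^*$ be independent of $I$, fix $t$, and put $\rho(s)=\int_s^tI^*$. Then
$$\int_0^s\psi''(\alpha(r)+\rho(s))I(r)\,{\rm d}r=\psi'(\alpha(s)+\rho(s))-\psi'(\rho(s)),$$
$$\int_r^t\psi''(\alpha(r)+\rho(s))I^*(s)\,{\rm d}s=\psi'(\alpha(r)+\rho(r))-\psi'(\alpha(r)).$$
Multiply the first identity by $I(s)I^*(s)$ and the second by $I(r)I^*(r)$. Integrating both over $[0,t]$ and subtracting gives
$$\iint_{0<r<s<t}\psi''(\alpha(r)+\rho(s))\,I(r)I^*(s)\big(I(s)-I^*(r)\big)\,{\rm d}r\,{\rm d}s=\int_0^t\big(\psi'(\alpha(s))-\psi'(\rho(s))\big)I(s)I^*(s)\,{\rm d}s .$$
By independence, the right side has expectation $p\,[\mathbb E\psi(\alpha(t))-\mathbb E\psi(\alpha^*(t))]$.

On the left side, fix $s$. On $\{I^*(s)=1\}$ we have $\rho(s)=\rho^\circ(s)$, where $\rho^\circ(s)$ is computed after deleting all Poisson points up to time $s$. The variable $\rho^\circ(s)$ is independent of $(I^*(r),I^*(s))$. The function $k(y)=\mathbb E\psi'(y+\rho^\circ(s))$ has $k'\ge0$. By (3.1), the integral over $r$ has expectation
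$$p\int_0^s\mathbb E\big[k'(\alpha(r))\,I(r)\,(I(s)-\pi(s-r))\big]\,{\rm d}r .$$
Let $s_0=(s-\Delta)^+$. For $r>s_0$ the integrand is nonnegative by (3.3). The integral over $[0,s_0]$ equals $\mathbb E[(k(\alpha(s_0))-k(0))(I(s)-p)]$, which is nonnegative by (3.2). This proves the convex order.

∘ Consider the M/G/1 queue. A gap of length $K/c$ empties the buffer, so the stationary workload is a function of the marked arrival process. It does not decrease when arrivals are added, and Harris' inequality gives (3.2). If $I(r)=1$ and no job arrives in $(r,s]$, then $I(s)=1$. This gives (3.3).

∘ Consider a fluid queue with a monotone source. The values of $\mathcal J$ on a finite time grid can be generated as nondecreasing functions of independent uniform variables. Start an empty queue at time $-N$, and feed it with the step function obtained by sampling $\mathcal J$ at mesh $1/N$. Its workload is nondecreasing in the sampled values. By Harris' inequality, its versions of $k(\alpha(r))$ and $I(s)$ have nonnegative covariance.

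For large $N$, both this queue and the stationary one are emptied by the last completed OFF-period before time $0$ that is longer than $2K/c$. By continuity of the reflection map [7], the workloads converge uniformly on $[0,s]$. The stationary workload has no atom at $\tau$, so (3.2) follows by bounded convergence.

For (3.3), let $X$ be the first OFF-time of a cycle, and fix the evolution of the source after it. If $X=x$ gives $D>a$, then $X=x+b$ gives $D>a+b$, because the first ON-period starts $b$ later and from no higher a level. Since $X$ is exponential,
$$\mathbb P(D>a+b)\ge e^{-\lambda b}\,\mathbb P(D>a).$$
Now condition on $I(r)=1$, on the last downcrossing being at time $r-a$, and on the path before that downcrossing. This determines $\alpha(r)$. By regeneration, $I$ stays equal to $1$ until time $s$ with conditional probability $\mathbb P(D>a+s-r\mid D>a)\ge e^{-\lambda(s-r)}$. ∎

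**Corollary 3.1.** *For the queues of Theorem 3.1, and for $z>0$ and $\theta\ge0$,*
$$\int_0^\infty e^{-zt}\,\mathbb Ee^{-\theta\alpha(t)}\,{\rm d}t\ \ge\ \frac1z\left(1-\frac{\theta p\,(z+\lambda)}{z(z+\lambda+\theta)+\theta\lambda p\,e^{-z\Delta}}\right),$$
$$v\ \ge\ \frac{2p}{\lambda}\,(1-p+p\ln p).$$
*Both bounds are attained by the M/G/1 queue described there.*

*Proof.* It suffices to evaluate both quantities for $\alpha^*$. The function $S(t)=\mathbb E[e^{-\theta\alpha^*(t)}I^*(t)]$ satisfies
$$S(t)=p-\theta\int_0^tS(s)\pi(t-s)\,{\rm d}s,\qquad \mathbb Ee^{-\theta\alpha^*(t)}=1-\theta\int_0^tS(s)\,{\rm d}s .$$
The Laplace transform of $\pi$ is $(z+\lambda pe^{-z\Delta})/(z(z+\lambda))$, which yields the first formula. By (3.1), the asymptotic variance of $\alpha^*$ is $2p\int_0^\Delta(e^{-\lambda x}-p)\,{\rm d}x$, which yields the second. ∎

**Remark 1.** The M/G/1 argument needs only that arrivals do not lower the process, and that it does not rise between arrivals. The lower bounds therefore also hold for the stationary virtual waiting time of a stable first-come-first-served M/G/$s$ queue, with $v$ read as a lower limit.

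### 3.2 Estimates for a general source

We now drop monotonicity. In all remaining proofs we choose units such that $\lambda=1$ and, unless stated otherwise, $c=1$. Put $m=\min\{\tau,h\}$. Let $A$ be a generic ON-time and let $L=1+\mathbb EA$.

Let $D^\circ$ and $U^\circ$ be the amounts of OFF-time contained in $D$ and $U$, and put
$$d=\mathbb ED^\circ\ge1,\qquad u=\mathbb EU^\circ,\qquad \delta=\frac{u}{d+u}.$$
Write $U=R+U'$, where $R$ is the remainder of the ON-period in which the upcrossing occurs. ON-periods start at rate one per unit of OFF-time. Wald's identity therefore gives $\mathbb E(D+U)=L(d+u)$ and $\mathbb EU'=Lu$, so that
$$\nu\,\mathbb EU'=\delta,\qquad \nu\,\mathbb ER=q-\delta\ge0. \tag{3.4}$$

The first lemma says that no source can compensate for the randomness of the OFF-times. We write $\mathcal F_D$ for the history up to the upcrossing.

**Lemma 3.1.** *For every fluid queue,*
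$$\mathbb EZ^2\ge q^2+p^2\,\mathbb E\operatorname{Var}(U\mid\mathcal F_D)\qquad\text{and}\qquad \mathbb EZ^2\ge q^2d^2/4 .$$

*Proof.* Starting from $(Q,\mathcal J)=(x,i)$, let $g(x,i)$ be the expected integral of $I-p$ up to the first visit to $(\tau,1)$. Thus $g(\tau,1)=0$.

We claim that $g(\cdot,i)$ is nonincreasing. Run two queues with the same source from levels $x<x'$. They stay ordered, and they coincide once an OFF-period has lasted $K$ time units. Let $\zeta$ be their first visit to $(\tau,1)$ after that moment; it has finite mean. In each queue, the interval from the first visit to $(\tau,1)$ until $\zeta$ consists of complete cycles, whose number is an integrable stopping time. By Wald's identity these cycles contribute zero in mean. Hence
$$g(x,i)-g(x',i)=\mathbb E\int_0^\zeta\big(I^x(t)-I^{x'}(t)\big)\,{\rm d}t\ge0 .$$

∘ Let $X$ be the first OFF-time of the cycle. Then $\mathbb E[Z\mid X]$ is the sum of $qX$ and the $\boldsymbol\alpha_0$-average of $g((\tau-X)^+,i)$. The second term is nondecreasing in $X$, so $\operatorname{Var}\mathbb E[Z\mid X]\ge q^2$. Both $X$ and $D$ are $\mathcal F_D$-measurable, and the first inequality follows by decomposing the variance given $\mathcal F_D$.

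∘ Stop the process when the accumulated OFF-time reaches $s$. On $\{D^\circ>s\}$ the integral of $I-p$ so far is at least $qs$. The current state is $(x,1)$ with $x\le\tau$, so the rest of the cycle contributes $g(x,1)\ge0$ in mean. Hence $\mathbb E[Z;D^\circ>s]\ge qs\,\mathbb P(D^\circ>s)$. Integration over $s$ gives
$$\mathbb E[ZD^\circ]\ge \tfrac12q\,\mathbb E(D^\circ)^2 .$$
The Cauchy–Schwarz inequality now yields $\mathbb EZ^2\ge q^2\,\mathbb E(D^\circ)^2/4\ge q^2d^2/4$. ∎

Next we describe $U'$. A *busy period with buffer $z$* starts with an ON-period at level $0$ and ends on the return to $0$. Call its length $B_z$. Let $\gamma(y)$ be the probability that a busy period with infinite buffer exceeds $y$. This function is nonincreasing and right-continuous. Put
$$W(z)=\exp\int_0^z\gamma(y)\,{\rm d}y,\qquad \Gamma=\int_\tau^K\gamma(y)\,{\rm d}y .$$
This is the usual excursion form of the scale function.

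Deleting the ON-periods from the time axis turns the fluid queue into a finite buffer M/G/1 queue. The descent of the running minimum is interrupted by independent busy periods, at rate one per unit of descent. So the unreflected process reaches $y-z$ before exceeding $y$ with probability $W(y)/W(z)$. By duality, this is the stationary distribution function of the M/G/1 queue with buffer $z$. In particular,
$$\delta=1-e^{-\Gamma}. \tag{3.5}$$
Idle periods have mean one. A busy period with buffer $z$ therefore contains on average $W(z)-W(y)$ units of OFF-time above level $y$, and on average $W(z)$ ON-periods.

Let $\tau+\ell$ be the workload at the end of $R$, so that $0<\ell\le h$. Given the history up to then, $U'$ equals $\ell$ plus a sum of independent busy periods. These start at the points $x$ of a unit rate Poisson process on $(0,\ell)$, and have buffers $h-x$. Computing the conditional mean and variance gives
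$$u=\mathbb E\int_0^\ell W(h-x)\,{\rm d}x,\qquad \mathbb EZ^2\ge p^2\,\mathbb E\int_0^\ell\mathbb EB_{h-x}^2\,{\rm d}x . \tag{3.6}$$
The mean $d$ does not depend on $h$, and $u/d=e^\Gamma-1$ by (3.5). As $h\downarrow0$ we have $u/h\to1$ by (3.6), and $\Gamma/h\to\gamma(\tau)$. In agreement with [15, Prop. 3.3], we obtain
$$d=1/\gamma(\tau). \tag{3.7}$$

**Lemma 3.2.** *For every fluid queue:*

1. *if $\delta<q/2$, then $v\ge pq^2d\sqrt\delta/4$;*
2. *if $\delta\ge q/2$, then $v\ge p^2q^2\max\{1,m\}/64$.*

*Proof.* The square of $B_z$ is at least the sum of the squares of the ON-times it contains. Wald's identity gives $\mathbb EB_z^2\ge W(z)\,\mathbb EA^2$, and then (3.6) gives
$$\mathbb EZ^2\ge p^2u\,\mathbb EA^2. \tag{3.8}$$

∘ Since $R$ is part of one ON-period of the cycle, we likewise have $(\mathbb ER)^2\le\mathbb ER^2\le(d+u)\,\mathbb EA^2$. By (3.4) and (3.8),
$$\mathbb EZ^2\ge p^2\delta\,(q-\delta)^2/\nu^2 .$$
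Multiplying by the second inequality of Lemma 3.1 gives $v^2\ge p^2q^2(q-\delta)^2d^2\delta/4$. This proves part 1.

∘ Let $\delta\ge q/2$. If $L\le2$, then Lemma 3.1 and $1-\delta\ge p$ give $v\ge q^2d(1-\delta)/(4L)\ge pq^2/8$. If $L\ge2$, then (3.8) gives $v\ge p^2\delta(L-1)^2/L\ge p^2q/4$. It remains to prove $v\ge p^2q^2m/64$.

From an OFF-state above level $y$, the rest of a busy period has mean at least $Ly$. Writing $B_z^2=2\int_0^{B_z}(B_z-t)\,{\rm d}t$ and keeping only such states, we get
$$\mathbb EB_z^2\ge2Ly\,(W(z)-W(y)).$$
Take $y=m/4$ and $z\ge h/2$. Since $y\le\tau$, $z-y\ge h/4$ and $\gamma$ is nonincreasing, we have $\int_y^z\gamma\ge\Gamma/4$. Thus $1-W(y)/W(z)\ge1-e^{-\Gamma/4}\ge\delta/4$, and
$$\mathbb EB_z^2\ge Lm\delta\,W(z)/8 .$$
In (3.6) this applies for $x\le\ell/2$, and that range carries at least half of $\int_0^\ell W(h-x)\,{\rm d}x$. Hence $\mathbb EZ^2\ge p^2Lm\delta u/16$, so $v\ge p^2m\delta^2/16\ge p^2q^2m/64$. ∎

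### 3.3 A given number of phases

**Theorem 3.2.** *Fix $\lambda>0$ and $p\in(0,1)$. Let $V_n$ be the infimum of $v$ over all $c$, $\tau$, $K$ and all sources with $n$ ON-phases for which the service level is $p$. Then*
$$\lim_{n\to\infty}\sqrt n\,V_n=\frac{2p(1-p)^2}{\lambda}.$$

The exponent comes from a balance. Long ON-periods dilute the noise of the OFF-times to order $1/L$, but they add noise of order $L/n$ themselves. To reach the constant, we choose the fill rates so that the noise in the first stage of the ON-period cancels. Almost all phases can then be spent on the second stage.

*Proof.* ∘ We start with the lower bound. Since $2pq^2<1$, it suffices to consider queues with $v\le n^{-1/2}$. For large $n$, Lemma 3.2 then forces
$$\delta\le\frac{16}{p^2q^4\,n}. \tag{3.9}$$
Let $\Sigma=\operatorname{Var}(U\mid\mathcal F_D)^{1/2}$. By Lemma 3.1,
$$v\ge\nu\big(q^2+p^2(\mathbb E\Sigma)^2\big)\ge2pq\,\nu\,\mathbb E\Sigma. \tag{3.10}$$

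The variables $R$ and $U'$ may be negatively correlated, so a bound on the variance of $R$ is not enough. We use a bounded test function instead. Let $\varphi$ be the standard normal quantile function $\Phi^{-1}$, truncated at $\pm M$. Then $\int_0^1\varphi=0$ and $\int_0^1\varphi^2\le1$. Let $G_n$ be the Erlang($n$) distribution function with mean one. The functions $\sqrt n\,(G_n^{-1}-1)$ are bounded in $L^2$, and converge pointwise to $\Phi^{-1}$ by the central limit theorem. Hence
$$\kappa_n:=\sqrt n\int_0^1G_n^{-1}\varphi\ \longrightarrow\ \kappa(M):=\int_0^1\Phi^{-1}\varphi .$$

Given $\mathcal F_D$, the variable $R$ is of phase type with $n$ phases. Let $F$ be its conditional distribution function, so that $F(R)$ is conditionally uniform. By Cauchy–Schwarz, O'Cinneide's theorem and (2.1),
$$\Sigma\ \ge\ \mathbb E[(R+U')\,\varphi(F(R))\mid\mathcal F_D]\ \ge\ \frac{\kappa_n}{\sqrt n}\,\mathbb E[R\mid\mathcal F_D]-M\,\mathbb E[U'\mid\mathcal F_D].$$
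Together with (3.4) and (3.10), this gives
$$\sqrt n\,v\ge2pq\big(\kappa_n(q-\delta)-M\delta\sqrt n\big).$$
By (3.9), $\liminf\sqrt n\,V_n\ge2pq^2\kappa(M)$. Finally, $\kappa(M)\to1$ as $M\to\infty$.

∘ For the upper bound, fix $\eta\in(0,1)$ and put $k=\lceil\sqrt n\rceil$. An ON-period consists of two consecutive stages:

- an Erlang($k$) time $A_1$ with mean $(1-\eta)\sqrt n$ and fill rate $q$;
- an Erlang($n-k$) time $A_2$ with mean $q\sqrt n/p$ and fill rate $1$.

Take $K=q\sqrt n+1$ and $\tau\in[q\sqrt n-1,\,q\sqrt n]$.

First let $c=\infty$, meaning that the buffer empties as soon as an OFF-period starts. An OFF-time $X$ and the next ON-period together contribute
$$Y=qX+\Theta-p(A_1+A_2)$$
to the integral of $I-p$, where $\Theta$ is the part of the ON-period spent below $\tau$. On the event $\{qA_1\le\tau<A_2\}$ we have $\Theta=A_1+(\tau-qA_1)=\tau+pA_1$. On this event $A_1$ cancels, and
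$$Y=qX+\tau-pA_2 .$$
By Chernoff's bound, the complementary event has probability $e^{-\Omega(\sqrt n)}$. All fourth moments involved are $O(n^2)$. So the last identity holds up to an error that tends to zero in $L^2$, uniformly in $\tau$.

In particular, $\mathbb EY=q+\tau-q\sqrt n+o(1)$. This is negative at the left end of the range of $\tau$ and positive at the right end. As $\mathbb E\Theta$ is continuous and strictly increasing in $\tau$, so is the service level, and it equals $p$ at some interior point $\tau_n$. At that point
$$\mathbb EY^2=q^2+q^2\frac n{n-k}+o(1)=2q^2+o(1).$$
A cycle consists of OFF-ON pairs up to the first one that brings more than $\tau$ units of work. Wald's identities give
$$v=\frac{\mathbb EY^2}{1+\mathbb EA_1+\mathbb EA_2}=\frac{2pq^2+o(1)}{(1-\eta p)\sqrt n}. \tag{3.11}$$

Now fix $n$, keep the same realization of the source, and let $c\to\infty$ while $\tau$ converges. Eventually each of the finitely many OFF-periods involved empties the buffer, so $(D,U)$ converges almost surely to the cycle above. Lemma 2.1, with $j=c$ and $x=\tau$, shows that $V_n$ is at most the value (3.11). Let $n\to\infty$ and then $\eta\downarrow0$. ∎

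### 3.4 A given buffer

The construction above drains the buffer very quickly. The last result shows what can be achieved when the drain rate, buffer and target are fixed.

**Theorem 3.3.** *Fix $\lambda,c>0$, $0<\tau<K$ and $p\in(0,1)$. Let $V$ be the infimum of $v$ over all sources, with any number of ON-phases, for which the service level is $p$. Put*
$$\beta=\frac1c\sqrt{\min\{\tau,\,K-\tau\}\cdot\min\{\tau,\,K-\tau+c/\lambda\}} .$$
*Then*
$$\frac{p^2(1-p)^2}{100}\,\beta\ \le\ V\ \le\ C_p\,\beta ,$$
*where $C_p<\infty$ depends only on $p$.*

The two boundaries play different roles. With the other parameters fixed, $V$ is of order $\tau$ as $\tau\downarrow0$, but of order $\sqrt{K-\tau}$ as $\tau\uparrow K$.

*Proof.* In our units $\beta^2=m\min\{\tau,1+m\}$.

∘ We start with the lower bound. If $\delta\ge q/2$, it follows from Lemma 3.2, since $\beta\le\sqrt2\max\{1,m\}$. So let $\delta<q/2$. By (3.5), $\Gamma<\ln2$ and $\delta\ge(1-\delta)\Gamma\ge\Gamma/2$.

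Suppose a busy period with infinite buffer has exceeded $\tau$. From the end of the ON-period in which this happens, follow the next $\tau/2$ units of descent of the running minimum. If a busy period of height greater than $\tau$ interrupts them, the workload exceeds $3\tau/2$. Using (3.7), we obtain
$$\gamma(3\tau/2)\ge\gamma(\tau)\big(1-e^{-\tau\gamma(\tau)/2}\big)\ge\frac{\min\{d,\tau\}}{3d^2}.$$
Hence
$$\Gamma\ge\frac m2\,\gamma(3\tau/2)\ge\frac{m\min\{d,\tau\}}{6d^2}.$$
If $d<\tau$, this and $\Gamma<\ln 2$ give $d\ge m/5$, and then $d\ge1$ gives $d\ge(1+m)/6$. In either case $\min\{d,\tau\}\ge\min\{\tau,1+m\}/6$, so $\delta d^2\ge\beta^2/72$. Lemma 3.2 now gives $v\ge pq^2\beta/34$.

∘ For the upper bound we first use an idealized source. Put
$$\varepsilon=\frac q{8(1+m)},\qquad H=\frac1{p\,\varepsilon^2\beta}.$$
Note that $\varepsilon\beta^2\le m$ and $H\ge1/(p\varepsilon)$. With probability $1-\varepsilon$ an ON-period is void: it takes no time and brings no work. Otherwise it lasts exactly $H$. During such a period the workload is constant, except for one jump of size $\tau+\varepsilon\beta^2$ at time $a\in(0,H)$ after its start.

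Then $D=X+a$ with $X$ exponential($\varepsilon$), and $U=H-a+U'$. The law of $U'$ does not depend on $a$. The overshoot is $\ell=\min\{h,(\tau-X)^++\varepsilon\beta^2\}$, so
$$\ell\le2m,\qquad \mathbb E\ell\le m\min\{1,\varepsilon\tau\}+\varepsilon\beta^2\le9\varepsilon\beta^2/q .$$

Let $N$ count the non-void ON-periods in $U'$. Each raises the workload by at most $2m$, so
$$U'\le2m(1+N)+HN .$$
Moreover, $N$ is dominated by the number of arrivals before an M/D/1 queue empties, where the arrival rate is $\varepsilon$, the service time is $2m$ and the initial work is $\ell$. That number is a Poisson($\varepsilon\ell$) sum of busy period sizes. The load is $2m\varepsilon\le1/4$, so these sizes have mean at most $2$ and second moment at most $8$. Therefore
$$\mathbb EN\le4m\varepsilon\le q/2,\qquad \mathbb EN^2\le9\varepsilon\,\mathbb E\ell\le81\,\varepsilon^2\beta^2/q .$$

The service level is strictly increasing in $a$, and equals $p$ for
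$$a=p(H+\mathbb EU')-q/\varepsilon .$$
This value is positive because $pH\ge1/\varepsilon$. It is less than $H$ because $\mathbb EU'\le3m+qH/2$ and $3m<q/\varepsilon$. Since $m\le1/\varepsilon$ and $H\varepsilon\beta=1/(p\varepsilon)$, we have
$$\mathbb EZ^2\le2\varepsilon^{-2}+2\,\mathbb E(U')^2\le C_p\,\varepsilon^{-2}$$
for a constant depending only on $p$. A cycle lasts at least $H$, so $v\le C_p\,\varepsilon^{-2}/H\le C_p\beta$.

∘ It remains to pass to phase-type sources. Replace a void ON-period by one exponential phase with mean $1/j$ and fill rate $1$. Replace a non-void one by three Erlang($j$) stages, with means $a$, $1/j$, $H-a$ and fill rates $1/j$, $j(\tau+\varepsilon\beta^2)$, $1/j$ respectively.

As $j\to\infty$, the duration and the work of every stage converge to their idealized values. In the idealized model, almost surely no ON-period starts at level $\tau$, and every jump ends strictly above $\tau$. Hence $(D,U)$ converges in distribution, also along sequences $a_j\to a$. Lemma 2.1, with $x=a$, gives $V\le C_p\beta$. ∎

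## 4 Numerical illustration

Take the common target $p=0.8$. By Corollary 3.1, every finite buffer M/G/1 queue and every fluid queue with a monotone source has $\lambda v\ge0.0343$. The exact minimum over these models is $0.03437\ldots$. For general sources, with the drain rate, buffer and target free, Theorem 3.2 gives $\lambda V_n\sim0.064/\sqrt n$. For large $n$, halving the standard deviation of the long-run measured service level thus takes sixteen times as many phases. By Theorem 3.3, $\lambda v$ can tend to zero only if $\lambda\min\{\tau,K-\tau\}/c$ does.

We have not determined $V_n$ for a fixed $n$, the best constants in Theorem 3.3, or the infimum when both the number of phases and the buffer are prescribed.
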